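# A Short Proof of Funnel Invariance and Asymptotic Tracking for Prescribed-Performance RISE Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gkesoulis, Verginis, Karras and Bechlioulis combined a prescribed-performance barrier with robust integral of the sign of the error (RISE) feedback. Their plant is a single-input integrator chain with unknown $C^2$ dynamics and an input gain bounded below by a positive constant. This paper gives a short proof of their main theorem under their assumptions. Funnel invariance, for all positive gains and all initial states in the funnel, follows by writing the input and the integrator as stable first-order filters. Asymptotic tracking, for sufficiently large gains, follows from one energy function of two scalar variables. The threshold for the sign gain may be any number above the asymptotic peak slope of the ideal feedforward input, and tracking is impossible below that slope. For a fixed funnel, neither gain threshold depends on the initial state.

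## I. Introduction

Prescribed performance control [1] and funnel control [2] keep a tracking error inside a chosen envelope with little knowledge of the plant. RISE control [3] drives the error to zero with a continuous input. Gkesoulis, Verginis, Karras and Bechlioulis [4] obtain both properties by applying a RISE law to a barrier transformation of a filtered error. Their Theorem 1 states that the closed loop is bounded and stays in the funnel, and that the error vanishes once two gains exceed certain thresholds.

The only earlier proof of this theorem that we know is the one in [4]. It obtains boundedness from a quadratic Lyapunov function, completions of squares and a case distinction. For convergence, it differentiates the error dynamics a second time and builds another Lyapunov function. That function contains an auxiliary "$P$-function", which is nonnegative by the integral lemma of [3]. It also contains a quadratic form in the filter states, obtained from $M$-matrix theory as in [5]. For RISE loops without a barrier, a state-dependent $P$-function was introduced in [6] and developed further in [7].

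Two features of the argument in [4] need care. Its boundedness step imposes a lower bound on the proportional gain, although boundedness is asserted for all gains. Its convergence step compares the same gain with a Lipschitz constant taken over a set that itself depends on the gains, so the resulting condition is implicit.

Our proof rests on two observations. First, the slope of the barrier dominates everything under the controller's integral. The input is therefore a stable filtering of a bounded signal, whatever the gains. Second, the difference between the integrator and its ideal value eventually moves in the direction of the error, provided that the gains are large enough. This difference and the error then form a damped oscillator, whose energy decreases.

The ingredients of that energy have a history. Its form goes back to Liénard [8]. Splitting a perturbation into its value on a sliding surface and a vanishing remainder, and absorbing the first part into the integrator, is familiar from super-twisting control [9]. Placing the reciprocal input gain under an integral is the device of Zhang, Ge and Hang [10]. The nonsmooth part of our potential is a weighted analogue of the $P$-function in [6], [7]. The controller and the theorem are due to [4].

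This paper contributes the following.

- Boundedness and funnel invariance are proved for all positive gains, without a Lyapunov function.
- Convergence is proved without a second derivative of the error, the RISE integral lemma, a Lyapunov function for the filter, or any completion of squares.
- The gain thresholds are fixed before the gains and the initial state are chosen. The infimum of the admissible sign-gain thresholds is determined exactly.

Section II lists the two standard facts that we use, and Section III states the assumptions. Section IV recalls the controller and gives the proof. Section V treats an example, and Section VI concludes.

## II. Preliminaries

For a signal $p$ on $[0,\infty)$, write
$$\|p\|_\infty:=\sup_{t\ge0}\|p(t)\|,\qquad \|p\|_{\rm a}:=\limsup_{t\to\infty}\|p(t)\|.$$
As in [4], solutions are understood in the sense of Filippov. Thus $\operatorname{sgn}r$ is replaced by the set $\operatorname{Sgn}r$, which equals $\{\operatorname{sgn}r\}$ for $r\ne0$ and $[-1,1]$ for $r=0$.

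*Existence and continuation* [11, §7]. Let $\mathcal D\subset\mathbb R^n$ be open, and let $F$ be upper semicontinuous on $\mathcal D\times[0,\infty)$ with nonempty compact convex values. Then $\dot q\in F(q,t)$ has a maximal solution $q:[0,t_{\max})\to\mathcal D$ from each $q(0)\in\mathcal D$. Any maximal solution that stays in a compact subset of $\mathcal D$ has $t_{\max}=\infty$.

*Barbalat's lemma* [12, Lemma 8.2]. If $p$ is uniformly continuous and $\int_0^tp$ has a finite limit as $t\to\infty$, then $p(t)\to0$.

## III. Problem Formulation

The plant has order $k\ge1$, state $x\in\mathbb R^k$ and scalar input $u$:
$$\dot x_i=x_{i+1}\quad(i<k),\qquad \dot x_k=f(x,t)+g(x,t)u. \tag{1}$$
A reference $y_d$ for $x_1$ and a funnel boundary $\rho$ are given.

**Assumption 1.**

1. The functions $f,g$ are $C^2$. They and their partial derivatives up to order two are bounded on $X\times[0,\infty)$ for each compact $X\subset\mathbb R^k$. Also $g\ge g_{\min}>0$.
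2. The reference $y_d$ is $C^{k+2}$, and $y_d,\dot y_d,\dots,y_d^{(k+2)}$ are bounded.
3. The function $\rho$ is $C^2$, its derivatives $\dot\rho,\ddot\rho$ are bounded, and $0<\rho_{\min}\le\rho\le\rho_{\max}$.

These are the hypotheses of [4], except that $\rho$ need not decrease.

Put $\bar y_d:=[y_d,\dots,y_d^{(k-1)}]^\top$ and $\bar e=[e_1,\dots,e_k]^\top:=x-\bar y_d$. The aim is to keep a filtered version of $\bar e$ between $\pm\rho$ and to achieve $\bar e(t)\to0$. The input that maintains perfect tracking, and its asymptotic peak slope, are
$$u_d(t):=\frac{y_d^{(k)}(t)-f(\bar y_d(t),t)}{g(\bar y_d(t),t)},\qquad k_2^\star:=\|\dot u_d\|_{\rm a}.$$
By Assumption 1, $u_d$, $\dot u_d$ and $\ddot u_d$ are bounded.

## IV. Main Results

### A. Control design

We recall the controller of [4]. Fix $\lambda>0$ and define
$$\eta_i:=\Big(\frac{\mathrm d}{\mathrm dt}+\lambda\Big)^{i-1}e_1\quad(1\le i\le k),\qquad \xi:=\frac{\eta_k}{\rho},\qquad \varepsilon:=\operatorname{artanh}\xi .$$
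Note that $\varepsilon$ has the sign of $\xi$ and that $|\varepsilon|\ge|\xi|$. With gains $k_1,k_2,\alpha>0$ and $\kappa:=k_1+1$, the input is
$$u(t)=-\kappa\big(\varepsilon(t)-\varepsilon(0)\big)-\int_0^t\big(\kappa\alpha\varepsilon+k_2\operatorname{sgn}\varepsilon\big)\,\mathrm d\tau. \tag{2}$$

Let $w:=[\eta_1,\dots,\eta_{k-1}]^\top$. The definition of the $\eta_i$ gives
$$\bar e=S\begin{bmatrix}w\\ \eta_k\end{bmatrix},\qquad \dot w=Aw+B\eta_k,\qquad \dot\eta_k=f+gu-y_d^{(k)}+\Lambda\bar e .$$
Here $S$ is a constant unit lower triangular matrix, $A$ is the Jordan block with eigenvalue $-\lambda$, $B=[0,\dots,0,1]^\top$, and $\Lambda$ is a constant row vector. If $k=1$, then $w$ is empty and all terms involving it are omitted.

For $|r|\le1$, define
$$m(w,r,t):=\frac{\rho(t)}{g(x,t)},\qquad d(w,r,t):=\frac{y_d^{(k)}(t)-f(x,t)-\Lambda\bar e+\dot\rho(t)r}{g(x,t)},$$
where, on the right-hand sides, $\bar e=S[w^\top,\rho(t)r]^\top$ and $x=\bar y_d(t)+\bar e$. Both functions are $C^1$. They and their first derivatives are bounded whenever $w$ ranges over a bounded set.

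Writing $u=-\kappa\varepsilon-z$, with $z(0)=-\kappa\varepsilon(0)$, the closed loop becomes
$$
\begin{aligned}
\dot w&=Aw+B\rho\xi,\\
m(w,\xi,t)\,\dot\xi&=u-d(w,\xi,t),\\
\dot z&=\kappa\alpha\varepsilon+k_2v,\qquad v\in\operatorname{Sgn}\xi,
\end{aligned}\tag{3}
$$
with state $(w,\xi,z)$ in $\mathcal D:=\mathbb R^{k-1}\times(-1,1)\times\mathbb R$.

The bounds on $u$ and $z$ will come from an elementary property of first-order filters.

**Lemma 1.** *Let $p$ be a locally absolutely continuous solution of $\dot p=-\gamma(t)\big(p-b(t)\big)$ on $[0,T)$. Suppose that $\gamma$ is continuous, $\gamma\ge\gamma_0>0$, and $b$ is measurable and bounded. Then $p$ is bounded. If $T=\infty$, then $\|p\|_{\rm a}\le\|b\|_{\rm a}$.*

*Proof.* The kernel $\gamma(\tau)\exp(-\int_\tau^t\gamma)$ has integral at most one over $\tau\in[s,t]$. Variation of constants therefore gives
$$|p(t)|\le\exp(-\gamma_0(t-s))\,|p(s)|+\sup_{\tau\ge s}|b(\tau)|.$$
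For the first claim, take $s=0$. For the second, let $t\to\infty$ and then $s\to\infty$. ∎

### B. Stability proof

The following statement contains [4, Theorem 1].

**Theorem 1.** *Let Assumption 1 hold and let $|\eta_k(0)|<\rho(0)$.*

*(i) For all $k_1,k_2,\alpha>0$, the closed loop (1)–(2) has a solution, and every maximal solution is defined on $[0,\infty)$. Along each of them, all closed-loop signals are bounded and $|\eta_k(t)|<\rho(t)$ for all $t\ge0$. There are positive constants $\bar e_{i,1},\bar e_{i,2}$ and $\lambda_0\in(0,\lambda)$ such that*
$$|e_i(t)|\le\bar e_{i,1}\exp(-\lambda_0t)+\bar e_{i,2},\qquad t\ge0,\quad 1\le i\le k-1. \tag{4}$$

*(ii) Fix $\alpha>0$ and any $\bar k_2>k_2^\star$. There is $\bar k_1>0$, given by (8) and independent of $k_1$, $k_2$ and $x(0)$, with the following property. If $k_1>\bar k_1$ and $k_2>\bar k_2$, then every maximal solution satisfies $\eta_k(t)\to0$ and $e_i(t)\to0$ for $1\le i\le k$.*

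*Proof.* Step 1 proves (i), Step 2 selects $\bar k_1$, and Step 3 proves convergence.

**Step 1 (boundedness).** By Section II, system (3) has a maximal solution. Consider any one, defined on $[0,t_{\max})$, and fix $\lambda_0\in(0,\lambda)$. The only eigenvalue of $A$ is $-\lambda$, so variation of constants gives
$$\|w(t)\|\le c\exp(-\lambda_0(t-s))\|w(s)\|+c\sup_{[s,t]}|\xi|,\qquad s\le t, \tag{5}$$
where $c>0$ depends only on $k,\lambda,\lambda_0,\rho_{\max}$. Since $|\xi|<1$, the signal $w$ is bounded. Hence $m$ and $d$ are bounded along the solution. Moreover, $|e_i|\le\|S\|\|w\|$ for $i<k$, so (5) with $s=0$ gives (4) on $[0,t_{\max})$.

We have $\dot\varepsilon=J\dot\xi$, where
$$J:=\cosh^2\varepsilon\ge\max\{1,|\varepsilon|\}.$$
Using $u=-\kappa\varepsilon-z$ and (3), we obtain, almost everywhere,
$$
\begin{aligned}
\dot u&=-\frac{\kappa J}{m}\left(u-\Big[d-\frac mJ\Big(\alpha\varepsilon+\frac{k_2}{\kappa}v\Big)\Big]\right),\\
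\dot z&=-\alpha\left(z-\Big[\frac{k_2}{\alpha}v-u\Big]\right).
\end{aligned}\tag{6}
$$
The first square bracket has magnitude at most $|d|+m(\alpha+k_2)$, and $\kappa J/m\ge g_{\min}/\rho_{\max}$. Thus $u$ is bounded by Lemma 1. The same lemma then bounds $z$, and so $\varepsilon=-(u+z)/\kappa$ is bounded.

Consequently $\sup|\xi|<1$, the solution stays in a compact subset of $\mathcal D$, and $t_{\max}=\infty$. The state $x$ and the derivatives in (3) and (6) are bounded as well. This proves (i).

**Step 2 (choice of $\bar k_1$).** By (5), each solution has a time $t_0$ after which $\|w\|\le c+1$, and hence $\|\dot w\|\le c':=\|A\|(c+1)+\rho_{\max}$. We therefore work on the set
$$\mathcal Q:=\{(w,r,t):\ \|w\|\le c+1,\ |r|\le1,\ t\ge0\},$$
which depends on neither the gains nor the initial state.

The input that holds $\xi$ at zero is $d_0(w,t):=d(w,0,t)$. Its derivative along a solution is $h(w,\xi,t)$, where
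$$h(w,r,t):=\partial_td_0(w,t)+\partial_wd_0(w,t)\,\big(Aw+B\rho(t)r\big).$$
Since $d_0(0,t)=u_d(t)$, we have $h(0,0,t)=\dot u_d(t)$.

The function $d_0$ does not involve $\rho$. By Assumption 1 it is $C^2$, with derivatives up to order two bounded on $\mathcal Q$. Hence $h$ is $C^1$ with bounded first derivatives on $\mathcal Q$. Let $L>0$ be a common bound on $\mathcal Q$ for
$$m,\quad |d|,\quad |\partial_rd|,\quad |\partial_rh|,\quad \|\partial_wh\|,\quad |\partial_tm|+c'\|\partial_wm\|,\quad |\partial_th|+c'\|\partial_wh\|.$$
By the last two bounds, for fixed $r$ and $t\ge t_0$, the time derivatives of $m(w(t),r,t)$ and $h(w(t),r,t)$ have magnitude at most $L$.

Apply Lemma 1 to (6), and let $t\to\infty$ and then $s\to\infty$ in (5). This gives
$$\|u\|_{\rm a}\le L(1+\alpha+k_2),\qquad \|z\|_{\rm a}\le\|u\|_{\rm a}+\frac{k_2}{\alpha},\qquad \|w\|_{\rm a}\le c\|\xi\|_{\rm a}\le c\,\frac{\|u\|_{\rm a}+\|z\|_{\rm a}}{\kappa}.$$
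With $N:=cL\big(2L(1+\alpha)+1/\alpha\big)$, it follows that
$$\limsup_{t\to\infty}|h(w(t),0,t)|\le k_2^\star+L\|w\|_{\rm a}\le k_2^\star+\frac{N(1+k_2)}{\kappa}. \tag{7}$$
Set $\delta:=(\bar k_2-k_2^\star)/2$ and
$$\bar k_1:=\max\left\{\frac{N(1+\bar k_2)}{\delta},\ \frac L\alpha,\ 2L+\frac{L^2}{\delta}\right\}. \tag{8}$$
Let $k_1>\bar k_1$ and $k_2>\bar k_2$. Then $N/\kappa<\delta/(1+\bar k_2)<1$. The right-hand side of (7) is thus smaller than $k_2^\star+\delta+(k_2-\bar k_2)=k_2-\delta$. Hence there is $t_1\ge t_0$ such that
$$|h(w(t),0,t)|\le k_2-\delta,\qquad t\ge t_1. \tag{9}$$

**Step 3 (convergence).** Let $t\ge t_1$. For $|r|<1$, define
$$\psi(r,t):=\kappa\alpha\operatorname{artanh}r+k_2\operatorname{sgn}r+h(w(t),r,t).$$
By (9), $\psi(0^+,t)\ge\delta$ and $\psi(0^-,t)\le-\delta$. By (8), $\partial_r\psi\ge\kappa\alpha-L>0$ for $r\ne0$. Thus $\psi(r,t)$ has the sign of $r$ when $r\neq0$, and
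$$\delta\le|\psi(r,t)|\le|\psi(\xi,t)|\quad\text{for all } r\ne0 \text{ between } 0 \text{ and } \xi. \tag{10}$$

Put $\tilde z:=z+d_0(w,t)$ and $\Delta:=d(w,\xi,t)-d_0(w,t)$, so that $|\Delta|\le L|\xi|$. Then (3) gives
$$m\dot\xi=-\tilde z-(\kappa\varepsilon+\Delta),\qquad \dot{\tilde z}=\psi(\xi,t). \tag{11}$$
The first equation holds everywhere, and the second wherever $\xi\ne0$. The energy of this oscillator is
$$V(t):=\frac12\tilde z(t)^2+\int_0^{\xi(t)}m(w(t),r,t)\,\psi(r,t)\,\mathrm dr\ \ge0 .$$
For $|r|\le\sup|\xi|<1$, the integrand is bounded, and its time derivative has magnitude at most $L|\psi(r,t)|+L^2$. Since $\xi$ and $\tilde z$ are Lipschitz, so is $V$.

Suppose that $\xi(t)\ne0$. When we differentiate $V$ using (11), the terms $\pm\tilde z\,\psi(\xi,t)$ cancel. By (10), $|\varepsilon|\ge|\xi|$ and $\kappa>\bar k_1+1$,
$$
\begin{aligned}
\dot V&=-\psi(\xi,t)\,(\kappa\varepsilon+\Delta)+\int_0^{\xi}\frac{\mathrm d}{\mathrm dt}\big[m(w(t),r,t)\,\psi(r,t)\big]\,\mathrm dr\\
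&\le-(\kappa-L)\,|\psi(\xi,t)|\,|\xi|+\Big(L+\frac{L^2}{\delta}\Big)|\psi(\xi,t)|\,|\xi|\\
&\le-\delta|\xi| .
\end{aligned}
$$

It remains to consider the zeros of $\xi$, which is a $C^1$ function by (3). Its isolated zeros are countable. At any other zero, $\dot\xi=0$, so (11) gives $\tilde z=0$ and $V=0$. Such a point minimizes $V$, so $\dot V=0$ there if the derivative exists. (This treatment of the zeros is standard in RISE analysis; compare [7, Lemma 1].)

Therefore $\dot V\le-\delta|\xi|$ for almost all $t>t_1$, and
$$\int_{t_1}^\infty|\xi|\,\mathrm dt\le \frac{V(t_1)}{\delta}.$$
Since $\dot\xi$ is bounded, Barbalat's lemma gives $\xi\to0$. Then $\eta_k=\rho\xi\to0$ and $\|w\|_{\rm a}\le c\|\xi\|_{\rm a}=0$. Hence $\bar e=S[w^\top,\eta_k]^\top\to0$. ∎

**Remark 1.** The function denoted $H(0,t)$ in [4] equals $-\dot u_d(t)$. The sign-gain threshold used there is thus $\|\dot u_d\|_\infty+\|\ddot u_d\|_\infty/\alpha$. Unless $\ddot u_d\equiv0$, this number exceeds $k_2^\star$, so it is an admissible $\bar k_2$ in Theorem 1. If $\ddot u_d\equiv0$, the bounded function $u_d$ is constant and every $\bar k_2>0$ is admissible. The constant (8) replaces the implicit condition on $k_1$ in [4], and we make no numerical comparison between the two.

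The next result is not needed for Theorem 1. It shows that $k_2^\star$ cannot be replaced there by a smaller number.

**Proposition 1.** *Under the hypotheses of Theorem 1(i), if some solution satisfies $\bar e(t)\to0$, then $k_2\ge k_2^\star$.*

*Proof.* Along this solution, $w$, $\xi$, $\varepsilon$ and $d-u_d$ tend to zero. By Step 1, the signals $u$, $d$ and $m$ are Lipschitz in time, and $m$ is bounded above and away from zero. Hence $\dot\xi=(u-d)/m$ is Lipschitz, and Barbalat's lemma gives $\dot\xi\to0$. It follows that $u-u_d\to0$, and so $z+u_d\to0$.

Since $|\dot z|\le k_2+\kappa\alpha|\varepsilon|$, for each $\tau>0$ we obtain
$$\limsup_{t\to\infty}|u_d(t+\tau)-u_d(t)|\le k_2\tau .$$
Taylor's formula then yields $k_2^\star\le k_2+\tau\|\ddot u_d\|_\infty/2$. Let $\tau\to0$. ∎

## V. Illustrative Example

We evaluate $k_2^\star$ analytically for the ship-steering model simulated in [4]. There $k=2$ and
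$$f=-\frac{x_2+a_sx_2^3}{K_1},\qquad g=\frac{K_2}{K_1},\qquad y_d=Y\sin\Omega t,$$
with $K_1=21$, $K_2=0.23$, $a_s=0.3$, $Y=0.3491$ and $\Omega=0.1256$. Hence
$$K_2\dot u_d=K_1y_d^{(3)}+\ddot y_d+3a_s\dot y_d^{\,2}\ddot y_d .$$
The first two terms on the right form a sinusoid of amplitude $Y\Omega^2\sqrt{1+K_1^2\Omega^2}$. The third has magnitude at most $3a_sY^3\Omega^4$. Substituting the values gives $0.067<k_2^\star<0.068$.

Thus, for an admissible funnel, every $k_2\ge0.068$ gives asymptotic tracking from all initial states in the funnel once $k_1$ is large enough. If $k_2\le0.067$, no choice of $k_1$ and $\alpha$ gives $\bar e\to0$.

## VI. Conclusion and Future Work

The theorem of [4] follows from the two filter identities (6) and the energy of the oscillator (11). The argument gives gain thresholds that, for a fixed funnel, do not depend on the initial state, and it identifies the critical sign gain $k_2^\star$. The energy relies on the error $\xi$ being scalar, so multi-input plants would need a further idea. The borderline case $k_2=k_2^\star$ is not settled here.
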